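\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Storage versus Download in Distributed Attribute-based Private Access Control with Separately Encoded Messages or Linear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), each of $N$ servers verifies one attribute of a user and answers from only those messages that match it. With $K$ values per attribute, Jafarpisheh, Mirmohseni and Maddah-Ali download $2K$ symbols per message symbol from $N$ copies of the database. We ask how far this storage can be reduced. A storage overhead of $2$ suffices for the same download.

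Fix $N\ge3$ and an overhead $1\le r<2$, and put $k=\min\{\lceil 1/(r-1)\rceil,N-1\}$ and $\delta=k-(k-1)r$. When each message is encoded separately by a linear code, and retrieval is arbitrary, we prove that the optimal download as $K\to\infty$ is $(1+o(1))\,k(k+1)\delta K^k$ if $k\le N-2$, and $(1+o(1))\,\delta K^{N-1}$ otherwise. Linear schemes that encode messages jointly cannot improve the exponent $k$. Nonlinear codes that encode messages separately still need download $\Omega(K^2)$. In each of these classes, overhead $2$ is therefore the exact threshold for a download linear in $K$.
\end{abstract}

\section{Introduction}
Attribute-based access control releases a record to the users who hold a prescribed list of attributes. The complete list may identify its holder, so it is natural to let different authorities check different attributes. A bank can confirm an income bracket and a hospital a diagnosis, with neither learning what the other has seen. Jafarpisheh, Mirmohseni and Maddah-Ali~\cite{JMM} gave this task an information theoretic formulation, called DAPAC. For $N$ attributes with $K$ values each, their scheme has rate $\frac1{2K}$, against $\frac1{NK^{N-1}}$ for a naive solution based on secret sharing.

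In~\cite{JMM}, every authority keeps all $K^N$ records. Storage systems usually avoid such replication by erasure coding. This paper measures what that saving costs in DAPAC. The \emph{storage overhead} $r$ is the total storage divided by the size of the database, so that $r=N$ in~\cite{JMM}.

\textbf{\textit{Related Works}:} Meel and Ulukus~\cite{MU1,MU2} raised the rate to $\frac1{K+1}$ in a modified model, with a central server and some public attributes. Their servers are also replicated. We know of no earlier study of storage in DAPAC.

Storage has been studied extensively in private information retrieval (PIR)~\cite{CGKS}. There are schemes for coded servers~\cite{CHY,TGE,WS} and for storage described by a graph~\cite{RTY}, as well as general outer bounds~\cite{Tian,GZT}. Two lessons of that literature are relevant here.

(i) In PIR, coding costs only a constant factor. A single parity check, with overhead $\frac N{N-1}$, supports rate $\frac1N$ for any number of messages, even with data secrecy~\cite{WS}. Accordingly, the cut-set bound of Tian~\cite{Tian} is informative only below this overhead.

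(ii) Nonlinear codes~\cite{SJ} and joint encoding of messages~\cite{ST} can improve on the standard storage codes. A converse should therefore be tested against both.

\textbf{\textit{Our Contribution}:} We show that in DAPAC, coding costs a power of $K$. For separately and linearly encoded messages, the usual setting of coded PIR, we determine the optimal download up to a factor $1+o(1)$, for every fixed $N\ge3$ and $1\le r<2$. Its exponent rises by one each time $r$ falls below one of $2,\frac32,\frac43,\ldots,\frac{N-1}{N-2}$, and it ends at the exponent of the naive solution. We prove the same exponents for all linear schemes, with joint encoding allowed. For nonlinear separate encoding, we prove that the first jump is still exactly at $r=2$, and we locate the later jumps within a factor $e$ in $r-1$.

The reason is that a server can help to cancel an unwanted message only if that message matches the attribute it verified. With little redundancy, a cancellation needs at least $k+1$ shares. Each participating server must then hedge over $k$ attributes that it does not know.

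The achievable scheme combines the message grouping of~\cite{JMM} with the random queries of~\cite{CGKS,TGE,WS}. The main work is in the converses, which borrow three tools. The chain rule in a random order is used as in the area theorem~\cite{AKB}. Strong data processing inequalities, their tensorization, and their relation to convex envelopes and Brascamp--Lieb inequalities come from~\cite{AG,AGKN,LCCV}. Breaking a dependence by disclosing randomly chosen inputs is familiar from parallel repetition~\cite{Raz}.

Section~\ref{model} defines the problem and Section~\ref{results} states the results. The schemes are in Section~\ref{achievable} and the proofs are in Section~\ref{proofs}.

\section{System Model}\label{model}
We use the model of~\cite{JMM} and add a storage constraint. The database $\mathcal W$ consists of independent messages $W^u$, $u\in[K]^N$, each uniform on $\F_q^L$, where $K\ge2$. Entropies are in $q$-ary units, and $W^U=(W^u)_{u\in U}$. The messages that Server~$n$ may use after verifying the value $x$ are indexed by the \emph{slice}
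\[
\cS_{n,x}=\{u\in[K]^N:u_n=x\}.
\]
For each $x$, Server~$n$ stores a function $Z_{n,x}$ of $W^{\cS_{n,x}}$. The storage overhead is at most $r$ if
\begin{equation}\label{storage}
\sum_{n,x}H(Z_{n,x})\le rK^NL .
\end{equation}

The servers do not collude. They share common randomness $\cC$, the user has private randomness $\cP$, and $\mathcal W,\cC,\cP$ are independent. A user with attribute vector $v$ follows the protocol. He proves $v_n$ to Server~$n$ and sends a query $Q_n$, which is a function of $(v,\cP)$. The answer $A_n$ is a function of $(Q_n,v_n,Z_{n,v_n},\cC)$. Write $A=(A_1,\ldots,A_N)$.

\textbf{Access control}: For every $v$ we require
\begin{align}
[\mathit{Correctness}]\quad &H(W^v\mid A,\cP)=0,\\
[\mathit{Data\ Secrecy}]\quad &I(\mathcal W\setminus W^v;A,\cP\mid W^v)=0.
\end{align}

\textbf{Privacy}: The distribution of $Q_n$ depends on $v$ only through $v_n$.

The download $D$ is $\sum_nH(A_n)$, averaged over a uniform $v$, and the rate is $L/D$. Our lower bounds thus also hold for the worst $v$. Our schemes download the same number of symbols for every $v$.

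\begin{Definition}
The storage is \emph{separate} if $Z_{n,x}=(X_n^u)_{u\in\cS_{n,x}}$, where the \emph{share} $X_n^u$ is a function of $W^u$. This function may depend on $n$ and $u$, and may be constant. The storage is \emph{linear} if every $Z_{n,x}$ is a linear function of $\mathcal W$. A \emph{scheme} is linear if its storage is linear and $A_n$ is an affine function of $Z_{n,v_n}$ for each value of $(Q_n,v_n,\cC)$.
\end{Definition}

\begin{Definition}
$\Delta(N,K,r)$ is the infimum of $D/L$ over all $q$, $L$ and all schemes with separate linear storage of overhead at most $r$. The queries, answers and decoders are arbitrary.
\end{Definition}

\section{Main Results}\label{results}
For $N\ge3$ and $1\le r<2$, define, with $1/0=\infty$,
\begin{equation}\label{kdelta}
k=\min\left\{\left\lceil\frac1{r-1}\right\rceil,\,N-1\right\},\qquad \delta=k-(k-1)r .
\end{equation}
Then $k\ge2$ and $0<\delta\le1$. The first theorem gives the tradeoff for separate linear storage. The other two drop linearity and separateness of the storage, respectively.

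\begin{Theorem}\label{t1}
We have $\Delta(N,K,2)\le2K$. For fixed $N\ge3$ and $1\le r<2$, as $K\to\infty$,
\begin{equation}
\Delta(N,K,r)=(1+o(1))\cdot
\begin{cases}
k(k+1)\,\delta\,K^k,& k\le N-2,\\
\delta\,K^{N-1},& k=N-1 .
\end{cases}
\end{equation}
The upper bounds are achieved by linear schemes.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{achievable} for the schemes and Section~\ref{p1} for their analysis and the converse.
\end{IEEEproof}

\begin{Remark}
For $N=3$, the optimum is asymptotic to $(2-r)K^2$. For $N=5$, it is asymptotic to
\[
6(2-r)K^2\ \text{ on }[\tfrac32,2),\qquad 12(3-2r)K^3\ \text{ on }[\tfrac43,\tfrac32),\qquad (4-3r)K^4\ \text{ on }[1,\tfrac43).
\]
\end{Remark}

\begin{Remark}
At overhead $\frac N{N-1}$, symmetric PIR downloads $N$ symbols per message symbol~\cite{WS}. Theorem~\ref{t1} gives $(1+o(1))K^{N-1}/(N-1)$ for DAPAC, which is a constant fraction of an entire slice.
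\end{Remark}

\begin{Theorem}\label{t2}
Let $2\le j\le N-1$ and $\gamma_j=(j-2)^{j-2}/(j-1)^{j-1}$, with $\gamma_2=1$. If $1\le r<1+\gamma_j$, there is $c=c(N,j,r)>0$ such that every scheme with separate, possibly nonlinear, storage of overhead at most $r$ satisfies
\[
D/L\ge cK^j .
\]
In particular, for such storage and fixed $N\ge 3$, every fixed $r<2$ forces $D/L=\Omega(K^2)$.
\end{Theorem}

\begin{Theorem}\label{t3}
Let $N\ge3$ and $1\le r<2$. Every linear scheme of overhead at most $r$, with separate storage or not, satisfies
\[
\frac DL\ge\frac\delta2\binom{N-1}{k}^{-1}\left(\frac{\delta K}{2kN}\right)^k .
\]
Hence, for fixed $N$ and $r$, the optimal $D/L$ of linear schemes is $\Theta(K^k)$.
\end{Theorem}
These two theorems are proved in Sections~\ref{p2} and~\ref{p3}.

\begin{Remark}
In Theorem~\ref{t1}, the exponent is at least $j$ exactly when $r-1<\frac1{j-1}$. Since $\gamma_j>\frac1{e(j-1)}$, nonlinear separate storage can lower this threshold by at most a factor $e$. We do not know whether it can lower it at all for $j\ge3$. Schemes that are nonlinear and also encode messages jointly are not covered by our theorems.
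\end{Remark}

\begin{Remark}
The lower bounds do not use data secrecy, and they allow unlimited upload and common randomness. They therefore remain valid if secrecy is also required against users who deviate from the protocol.
\end{Remark}

\section{Achievable Algorithm}\label{achievable}
\textit{\textbf{Motivating Example:}} Let $N=4$ and $W^u=(a^u,b^u)$. Servers 1, 2 and 3 store $a^u$, $b^u$ and $c^u=-a^u-b^u$, so $r=\frac32$. Group the messages by their first three attributes $\alpha\in[K]^3$. To obtain $a^v$, the user draws a uniform vector $h$ indexed by $[K]^4$. He sends $h+e_v$ to Server~1, where $e_v$ is the unit vector at $v$, and sends $h$ to Servers 2 and 3. Table~\ref{tab} lists the answers, in which $s_\alpha$ and $s'_\alpha$ are independent uniform symbols of $\cC$.

\begin{table}[ht]
\centering
\caption{Answers in the motivating example}\label{tab}
\begin{tabular}{|c|c|c|}\hline
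Server & Groups answered & Symbol returned for group $\alpha$\\ \hline
1 & $\alpha_1=v_1$ & $\sum_{t}(h+e_v)(\alpha,t)\,a^{(\alpha,t)}+s_\alpha$\\
2 & $\alpha_2=v_2$ & $\sum_{t}h(\alpha,t)\,b^{(\alpha,t)}+s'_\alpha$\\
3 & $\alpha_3=v_3$ & $\sum_{t}h(\alpha,t)\,c^{(\alpha,t)}-s_\alpha-s'_\alpha$\\ \hline
\end{tabular}
\end{table}

Only the group $(v_1,v_2,v_3)$ is answered by all three servers, and its three symbols add up to $a^v$. A second run gives $b^v$. Thus $D/L=3K^2$, which is asymptotically optimal in the sense of Theorem~\ref{t1}.

Algorithm~\ref{alg} is the general \emph{parity scheme} of order $j$, where $1\le j\le N-1$. For $j=1$, it is the scheme of~\cite{JMM} run on one pair of servers.

\begin{algorithm}[ht]
\caption{Parity scheme of order $j$, with $L=j$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Write $W^u=(X_1^u,\ldots,X_j^u)$ and $X_{j+1}^u=-\sum_{n\le j}X_n^u$. Server $n\le j+1$ stores all $X_n^u$.
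\FOR{$i\in[j]$, in parallel and with independent randomness}
\STATE For each $\alpha\in[K]^{j+1}$, take from $\cC$ symbols $(s_{n,\alpha})_{n\le j+1}$, uniform subject to having sum zero.
\STATE \textbf{User:} Draw a uniform $h:[K]^N\to\F_q$. Send $h_i=h+e_v$ to Server $i$, and $h_n=h$ to the other Servers $n\le j+1$.
\STATE \textbf{Server $n\le j+1$:} Verify $v_n$. For each $\alpha$ with $\alpha_n=v_n$, return $s_{n,\alpha}+\sum_{u:\,(u_1,\ldots,u_{j+1})=\alpha}h_n(u)X_n^u$.
\STATE \textbf{User:} Add the $j+1$ symbols with $\alpha=(v_1,\ldots,v_{j+1})$ to obtain $X_i^v$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We also need a \emph{single-copy scheme}, which uses a random shift as in~\cite{FKN}. Identify $[K]$ with $\mathbb Z_K$ and let $L=1$. Server~1 stores the database, and $\cC$ consists of independent uniform symbols $s_w$, $w\in\mathbb Z_K^{N-1}$. The user draws a uniform $b\in\mathbb Z_K^{N-1}$. Server~1 receives $b$ and returns $W^{(v_1,w)}+s_{w+b}$ for every $w$. Server~2 receives the index $(v_2,\ldots,v_N)+b$ and returns the symbol of $\cC$ with that index.

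In both schemes, rotating the roles of the servers over $N$ equal parts of the messages balances the load and leaves $r$ and $D/L$ unchanged.

\section{Proofs}\label{proofs}
\subsection{Preliminaries}\label{pre}
Call subspaces $G_1,\ldots,G_M$ \emph{$j$-wise independent modulo} a subspace $\Pi$ if the following holds: whenever vectors $g_i\in G_i$, for at most $j$ distinct indices $i$, have their sum in $\Pi$, each of them lies in $\Pi$. The first lemma shows that with little redundancy, a small $\Pi$ achieves this.

\begin{Lemma}\label{closure}
Let $G_1,\ldots,G_M$ span a finite-dimensional space $\cE$. There are subspaces $0=\Pi_1\subseteq\Pi_2\subseteq\cdots$ such that the $G_i$ are $j$-wise independent modulo $\Pi_j$ for each $j$, and
\[
\sum_{j\ge2}\frac{\dim\Pi_j-\dim\Pi_{j-1}}{j-1}\le\sum_i\dim G_i-\dim\cE .
\]
\end{Lemma}
\begin{IEEEproof}
Let $\rho(\Pi)=\sum_i\dim((G_i+\Pi)/\Pi)-\dim(\cE/\Pi)$, which is nonnegative. To build $\Pi_j$, start from $\Pi=\Pi_{j-1}$. While $j$-wise independence fails, there are $m$ vectors outside $\Pi$, from distinct $G_i$ and with $2\le m\le j$, whose sum is in $\Pi$. Add them to $\Pi$. Its dimension grows by some $t$ with $1\le t\le m-1$. At least $m$ of the images of the $G_i$ lose a dimension, and none gains one. So $\rho$ drops by at least $m-t\ge1\ge t/(j-1)$. The total drop is at most $\rho(0)$.
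\end{IEEEproof}

For separate storage, we will give the user side information $\Omega=(\Omega^u)_u$ that does not depend on $v$. The pairs $(W^u,\Omega^u)$ will be independent of each other and of $(\cP,\cC)$. \emph{In the converses of Sections~\ref{p1} and~\ref{p2}, every information quantity that involves an answer is conditioned on $(\Omega,\cP,\cC)$.} Under this conditioning, the messages remain independent, and $A_n$ is a function of $(X_n^u)_{u\in\cS_{n,v_n}}$. This function is determined by $(Q_n,v_n,\cC)$. By privacy, its distribution depends on $v$ only through $v_n$.

Let $H_n=I(\mathcal W;A_n)$. This number depends only on $v_n$, and $\E_v\sum_nH_n\le D$. Finally, put
\[
T_j(v)=\{u:\ u\text{ agrees with }v\text{ in more than }j\text{ coordinates}\}.
\]

\subsection{Proof of Theorem~\ref{t1}}\label{p1}
1) \textbf{Achievability:} In the parity scheme every query is uniform, which gives privacy. In the sum formed by the user, the masks cancel and so do the terms $h(u)\sum_nX_n^u$. What remains is $X_i^v$, which gives correctness. Any other group is answered by at most $j$ servers, whose masks are independent and uniform. Given $h$ and $\mathcal W$, the symbols of run $i$ are therefore uniform subject to one equation with right side $X_i^v$. This gives data secrecy. The overhead is $\frac{j+1}j$, and the download per message symbol is $(j+1)K^j$. The case $j=1$ gives $\Delta(N,K,2)\le2K$.

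In the single-copy scheme both queries are uniform. The user learns the mask of $W^v$ and nothing about the other masks. The overhead is $1$ and the download is $K^{N-1}+1$.

Suppose $k\le N-2$. Then $k(r-1)\ge1$, so $k\delta\le1$. Apply the parity scheme of order $k$ to a fraction $k\delta$ of each message, and that of order $k-1$ to the rest. The overhead is $\frac{k-\delta}{k-1}=r$, and $D/L\le k(k+1)\delta K^k+kK^{k-1}$.

Suppose $k=N-1$. Apply the single-copy scheme to a fraction $\delta$, and the parity scheme of order $k-1$ to the rest. The overhead is again $r$, and $D/L\le\delta K^k+kK^{k-1}+1$. In both cases, an irrational fraction is approximated from above.

2) \textbf{Converse, the exponent:} Identify each share $X_n^u$ with a space of linear forms in $W^u$. By correctness, these $N$ spaces span all such forms. Apply Lemma~\ref{closure} to obtain $\Pi_j^u$. Let $\ell_j(u)=L-\dim\Pi_j^u$, and let $\ell_j$ be its average over $u$. By Lemma~\ref{closure} and \eqref{storage},
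\[
\frac{L-\ell_k}{k-1}+\frac{\ell_k-\ell_{k+1}}k\le(r-1)L .
\]
Dropping the second term, or multiplying by $k(k-1)$, gives
\begin{equation}\label{ell}
\ell_k\ge\delta L,\qquad \ell_k+(k-1)\ell_{k+1}\ge k\delta L .
\end{equation}

Fix $j\le N-1$, and let $\Omega^u$ be the values of the forms in $\Pi_j^u$. Given $\Omega$, the message $W^u$ has entropy $\ell_j(u)$, and any $j$ of its shares are independent. For $U,R\subseteq[K]^N$ define
\[
f_n(U|R)=I(W^U;A_n\mid W^R),\qquad F(U|R)=I(W^U;A\mid W^R).
\]
The function $f_n$ depends on $v$ only through $v_n$, and on its arguments only through their intersections with $\cS_{n,v_n}$.

A message outside $T_j(v)$ is used by at most $j$ servers. Hence the answers are independent given $W^{T_j(v)\cup R}$, and so
\begin{equation}\label{decouple}
F(T_j(v)|R)\le\sum_nf_n(T_j(v)|R).
\end{equation}

Next, order $[K]^N$ and let $a_u=f_n(\{u\}|R\cup\{u':u'<u\})$. These numbers vanish outside the slice and sum to at most $H_n$. Since the messages are independent, $f_n(U|R)\le\sum_{u\in U}a_u$. Given $v_n$, a point of the slice lies in $T_j(v)$ with probability at most $\binom{N-1}jK^{-j}$. So, for every fixed $R$,
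\begin{equation}\label{sample}
\E\big[f_n(T_j(v)|R)\mid v_n\big]\le\binom{N-1}jK^{-j}H_n .
\end{equation}
Correctness gives $\ell_j(v)\le F(T_j(v)|\emptyset)$. With \eqref{decouple} and \eqref{sample}, this yields
\begin{equation}\label{crude}
\ell_j\le\binom{N-1}jK^{-j}D\qquad(j\le N-1).
\end{equation}
If $k=N-1$, then \eqref{ell} and \eqref{crude} give $D\ge\delta K^{N-1}L$, as required.

3) \textbf{Converse, the constant:} Now let $k\le N-2$, and take the side information for $j=k$. We improve \eqref{crude} in two ways. Lemma~\ref{interf} gains a factor $k+1$ by counting interference, and Lemma~\ref{clock} removes the binomial coefficient.

\begin{Lemma}\label{interf}
For every $v$ and every $R$ with $v\notin R$,
\[
(k+1)\ell_k(v)\le\sum_nf_n(T_k(v)|R)+k\sum_nf_n(T_{k+1}(v)|R).
\]
\end{Lemma}
\begin{IEEEproof}
Write $T=T_k(v)$ and $T'=T_{k+1}(v)$. Since $N\ge k+2$, we have $v\in T'$, so $F(T'|R)\ge\ell_k(v)$.

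Let $u\in T\setminus T'$, and let $R'$ be any set that does not contain $u$. Exactly $k+1$ servers use $W^u$. For the others, $f_n(\{u\}|R')=0$. For these $k+1$,
\[
f_n(\{u\}|R')=I(X_n^u;A_n\mid W^{R'})\le I(X_n^u;A\mid W^{R'}).
\]
Any $k$ shares are independent, so any $k$ of the right sides sum to at most $F(\{u\}|R')$. Averaging over the choice of these $k$ gives $F(\{u\}|R')\ge\frac k{k+1}\sum_nf_n(\{u\}|R')$.

Add the points of $T\setminus(T'\cup R)$ to $T'\cup R$ one at a time. The chain rule gives
\[
F(T|R)\ge\ell_k(v)+\frac k{k+1}\sum_n\big[f_n(T|R)-f_n(T'|R)\big].
\]
Combining this with \eqref{decouple} proves the lemma.
\end{IEEEproof}

We now choose $R$ at random. A \emph{cell} is a subset of $[K]^N$ obtained by fixing $k+1$ coordinates. Every point lies in $M=\binom N{k+1}$ cells. Give the cells independent uniform times in $[0,1]$, and call a cell \emph{marked} at $\tau$ if its time is less than $\tau$. Let $R_\tau(v)$ be the union of the marked cells that do not contain $v$.

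\begin{Lemma}\label{clock}
Fix $0<\epsilon<\frac12$, $n$ and $v_n$. With expectations over the times and the other coordinates of $v$,
\begin{align}
\int_\epsilon^{1-\epsilon}\E f_n(T_{k+1}(v)|R_\tau(v))\,d\tau&\le o(1)\,K^{-k}H_n,\label{c1}\\
\int_\epsilon^{1-\epsilon}\E f_n(T_k(v)|R_\tau(v))\,d\tau&\le(1+\epsilon+o(1))\,K^{-k}H_n.\label{c2}
\end{align}
The terms $o(1)$ vanish as $K\to\infty$ and do not depend on the scheme.
\end{Lemma}
\begin{IEEEproof}
Fix $\tau\in[\epsilon,1-\epsilon]$, and let $R_\tau$ be the union of all marked cells. With probability at least $\epsilon^M$, no cell through $v$ is marked. Conditioned on this event, $R_\tau$ has the distribution of $R_\tau(v)$. So the integrand of \eqref{c1} is at most $\epsilon^{-M}\E f_n(T_{k+1}(v)|R_\tau)$. The set $R_\tau$ is independent of $v$, and the proof of \eqref{sample} does not depend on the choice of $\Omega$. This bounds the integrand by $\epsilon^{-M}\binom{N-1}{k+1}K^{-k-1}H_n$ and proves \eqref{c1}.

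For \eqref{c2}, list the $(k+1)$-subsets of $[N]$ that contain $n$. Let $c_1(v),c_2(v),\ldots$ be the cells through $v$ that fix these coordinates. Their union is $T_k(v)\cap\cS_{n,v_n}$, so
\begin{equation}\label{cells}
f_n(T_k(v)|R_\tau(v))=\sum_if_n\big(c_i(v)\,\big|\,R_\tau(v)\cup c_1(v)\cup\cdots\cup c_{i-1}(v)\big).
\end{equation}
For a cell $c$, let $\phi_\tau(c)\in[0,H_n]$ be $f_n(c|R)$, where $R$ is the union of the marked cells other than $c$.

Fix $i$ and condition on $c_i(v)=c$, so that $v$ is uniform on $c$. Let $B_v$ be the event that, among the $M-1$ other cells through $v$, exactly $c_1(v),\ldots,c_{i-1}(v)$ are marked. Its probability is $\pi=\tau^{i-1}(1-\tau)^{M-i}\ge\epsilon^M$. Since the marks are independent, the expectation of the $i$th term of \eqref{cells} equals
\[
\E[\phi_\tau(c)\Lambda],\qquad\text{where}\quad\Lambda=\frac1{\pi|c|}\sum_{v\in c}\mathbf 1_{B_v}\le\epsilon^{-M}.
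\]
Identify $c$ with $\mathbb Z_K^{N-k-1}$, and partition it into cosets of the subgroup generated by $(1,\ldots,1)$. Two points of a coset differ in every free coordinate, so $c$ is the only cell containing both. The $K$ events $B_v$ of a coset are thus independent. Hoeffding's inequality and a union bound over the cosets give
\[
\Pr(\Lambda>1+\epsilon)\le K^N\exp(-2\epsilon^{2M+2}K).
\]
Therefore $\E[\phi_\tau(c)\Lambda]\le(1+\epsilon)\E\phi_\tau(c)+o(K^{-k})H_n$.

The cell $c_i(v)$ is uniform over $K^k$ cells, and different $i$ give different cells. So the expectation of \eqref{cells} is at most
\[
(1+\epsilon)K^{-k}\sum_c\E\phi_\tau(c)+o(K^{-k})H_n .
\]
Finally, reveal all cells in the order of their times. The expected information about $A_n$ gained from $c$ is $\int_0^1\E\phi_\tau(c)\,d\tau$. By the chain rule, these gains sum to $H_n$. This proves \eqref{c2}.
\end{IEEEproof}

Apply Lemma~\ref{interf} with $R=R_\tau(v)$, take expectations, and integrate over $\tau\in[\epsilon,1-\epsilon]$. By Lemma~\ref{clock},
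\[
(1-2\epsilon)(k+1)\ell_k\le(1+\epsilon+o(1))K^{-k}D .
\]
Also $\ell_{k+1}\le o(1)K^{-k}D$, by \eqref{crude}. The second inequality of \eqref{ell} now gives
\[
k\delta L\le\left(\frac{1+\epsilon}{(1-2\epsilon)(k+1)}+o(1)\right)K^{-k}D .
\]
Letting $K\to\infty$ and then $\epsilon\to0$ completes the proof of Theorem~\ref{t1}.

\subsection{Proof of Theorem~\ref{t2}}\label{p2}
Nonlinear shares can be correlated without having a common part, so Lemma~\ref{closure} is not available. We replace independence by a strong data processing inequality. All variables in the next two lemmas take finitely many values.

Call a pair $(X,Y)$ \emph{$\kappa$-lossy} if $I(V;Y)\le(1-\kappa)I(V;X)$ for every Markov chain $V-X-Y$. A product of independent $\kappa$-lossy pairs is $\kappa$-lossy. Indeed, for two pairs,
\begin{align*}
I(V;Y_1,Y_2)&=I(V;Y_1)+I(V,Y_1;Y_2)\le(1-\kappa)\big[I(V;X_1)+I(V,Y_1;X_2)\big]\\
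&\le(1-\kappa)\big[I(V;X_1)+I(V,X_1;X_2)\big]=(1-\kappa)I(V;X_1,X_2).
\end{align*}

\begin{Lemma}\label{step}
Let $(X_z,Y_z)$, $z\in[K]$, be independent $\kappa$-lossy pairs, and let $V-X-Y$, where $X=(X_z)_z$ and $Y=(Y_z)_z$. Write $Y_{-z}=(Y_y)_{y\ne z}$. Then $\sum_zI(V;X_z\mid Y_{-z})\le I(V;X)/\kappa$.
\end{Lemma}
\begin{IEEEproof}
We have $(V,Y_{-z})-X_z-Y_z$. Hence
\[
\kappa I(V;X_z\mid Y_{-z})=\kappa I(V,Y_{-z};X_z)\le I(V,Y_{-z};X_z)-I(V,Y_{-z};Y_z)=I(V;X_z\mid Y).
\]
The $X_z$ are independent given $Y$, so the right sides sum to at most $I(V;X\mid Y)\le I(V;X)$.
\end{IEEEproof}

The next lemma extends \eqref{sample} to lossy observations that depend on $v$. Write $J(u,v)=\{m:u_m=v_m\}$.

\begin{Lemma}\label{grid}
Let $d,j\ge0$. For $u\in[K]^d$, let $\big(X^u,(Y_J^u)_{J\subseteq[d],\,|J|<j}\big)$ be independent tuples. Suppose that every pair $(X^u,Y_J^u)$ is $\kappa$-lossy, and that $Y_J^u$ is a function of $Y_{J'}^u$ whenever $J\subseteq J'$. Let $V-X-Y$, where $X$ and $Y$ collect all these variables. Put
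\[
U(v)=\{u:|J(u,v)|\ge j\},\qquad Y(v)=\big(Y^u_{J(u,v)}\big)_{u\notin U(v)}.
\]
Then, averaging over $v\in[K]^d$,
\[
\E_v\,I\big(V;X^{U(v)}\mid Y(v)\big)\le\binom dj(\kappa K)^{-j}I(V;X).
\]
\end{Lemma}
\begin{IEEEproof}
The cases $j=0$ and $j>d$ are trivial. Otherwise we use induction on $d$. Write $v=(v',z)$ and $u=(u',y)$. Split $U(v)$ into the part $U_1$ with $y=z$ and the part $U_2$ with $y\ne z$. The quantity to be averaged is
\begin{equation}\label{split}
I(V;X^{U_1}\mid Y(v))+I(V;X^{U_2}\mid Y(v),X^{U_1}).
\end{equation}

For the second term, fix $z$. Let $V'$ consist of $V$ and all tuples with $y=z$, and let $X'$ collect the $X^u$ with $y\neq z$. For each $u'$, merge the tuples at $(u',y)$, $y\ne z$, keeping the observations with $J\subseteq[d-1]$. Together with $V'$, the merged tuples satisfy the hypotheses for $(d-1,j)$. Their quantity at $v'$ is at least the second term, and $I(V';X')\le I(V;X)$. So the second term averages to at most $\binom{d-1}j(\kappa K)^{-j}I(V;X)$.

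For the first term, fix $v'$. Let $B=\{u':|J(u',v')|\ge j-1\}$, so that $U_1=B\times\{z\}$. Define
\[
G=\big(Y^{(u',y)}_{J(u',v')\cup\{d\}}\big)_{u'\notin B,\ y\in[K]},\qquad
\tilde X_y=X^{B\times\{y\}},\qquad
\tilde Y_y=\big(Y^{(u',y)}_{J(u',v')}\big)_{u':\,|J(u',v')|=j-1}.
\]
None of these depends on $z$. The pairs $(\tilde X_y,\tilde Y_y)$ are $\kappa$-lossy, and they are independent of each other and of $G$. Moreover, $(V,G)-\tilde X-\tilde Y$. The observation $Y(v)$ consists of $\tilde Y_{-z}$ and a function of $G$. So the first term is at most $I(V,G;\tilde X_z\mid\tilde Y_{-z})$. By Lemma~\ref{step}, its average over $z$ is at most
\[
(\kappa K)^{-1}I(V,G;\tilde X)=(\kappa K)^{-1}I(V;X^{B\times[K]}\mid G).
\]
Now merge the tuples at $(u',y)$ over all $y$, taking $(Y^{(u',y)}_{J\cup\{d\}})_y$ as the observation with index $J$. The last mutual information is the quantity of the lemma for these tuples and $(d-1,j-1)$. Hence the first term averages to at most $\binom{d-1}{j-1}(\kappa K)^{-j}I(V;X)$. Pascal's rule finishes the induction.
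\end{IEEEproof}

1) \textbf{Choice of side information:} We have $\gamma_j=\sup_{0<p<1}(1-p)p^{j-2}$. So we can choose $p,\eta\in(0,1)$ with $r<1+\eta g$, where $g=(1-p)p^{j-2}$. Put $\lambda=p(1+\eta g)$. Let $S\subseteq[N]$ contain each server independently with probability $p$.

Fix $u$ and omit it from the notation. Write $X_S=(X_n)_{n\in S}$. For a distribution $\mu$ of $W$, define
\[
\Phi(\mu)=\E_SH_\mu(X_S)-\lambda H_\mu(W).
\]
Express the uniform distribution as a finite mixture $\sum_i\alpha_i\mu_i$, with $\alpha_i>0$, that minimizes $\sum_i\alpha_i\Phi(\mu_i)$. The minimum exists because the convex hull of the graph of $\Phi$ is compact. Let $\Omega$ be the index $i$, jointly distributed with $W$ in the natural way. Comparison with the trivial mixture gives
\[
-\lambda H(W\mid\Omega)\le\sum_i\alpha_i\Phi(\mu_i)\le p\sum_nH(X_n)-\lambda L .
\]
Averaging over the messages and using \eqref{storage}, we obtain
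\begin{equation}\label{beta}
\E_vH(W^v\mid\Omega^v)\ge\beta L,\qquad\beta=1-\frac r{1+\eta g}>0 .
\end{equation}

By minimality, splitting a component $\mu_i$ according to a further variable $V$ cannot decrease the objective. Thus, under every $\mu_i$ and for every $V$,
\[
\E_SI(V;X_S)\le\lambda I(V;W).
\]
Suppose $V-X_n-W$, and let $J\subseteq[N]\setminus\{n\}$ with $|J|<j$. The events $\{n\in S\}$ and $\{n\notin S,\ J\subseteq S\}$ are disjoint, and have probabilities $p$ and at least $pg$. Hence $pI(V;X_n)+pgI(V;X_J)\le\lambda I(V;X_n)$, that is,
\begin{equation}\label{sdpi}
I(V;X_J)\le\eta\,I(V;X_n).
\end{equation}

2) \textbf{Decoupling the answers:} Give each message an independent uniform label $\sigma^u\in[N]$. Let $T=T_j(v)$. Let $\Gamma$ disclose, for every $u\notin T$, the label $\sigma^u$ and the shares $X_m^u$ with $m\in J(u,v)\setminus\{\sigma^u\}$. Given $(\Gamma,W^T)$, each message has at most one undisclosed share that is used by a server. So the answers are conditionally independent. Since $\Gamma$ is independent of $W^T$, correctness gives
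\begin{equation}\label{dec2}
H(W^v\mid\Omega^v)\le I(W^T;A\mid\Gamma)\le\sum_nI(W^T;A_n\mid\Gamma).
\end{equation}

3) \textbf{Bounding one answer:} Fix $n$ and $v_n$, and identify the slice with $[K]^{N-1}$. For $u$ in the slice and $J\subseteq[N]\setminus\{n\}$ with $|J|<j$, let $Y_J^u$ consist of $\sigma^u$ and $X_J^u$, together with $X_n^u$ if $\sigma^u\ne n$. These observations are monotone in $J$. For every value of $\Omega^u$ and every chain $V-X_n^u-Y_J^u$, inequality \eqref{sdpi} gives
\[
I(V;Y_J^u)=\Big(1-\frac1N\Big)I(V;X_n^u)+\frac1NI(V;X_J^u)\le(1-\kappa)I(V;X_n^u),\qquad\kappa=\frac{1-\eta}N .
\]
So Lemma~\ref{grid} applies with $X^u=X_n^u$, $V=A_n$ and $d=N-1$, for each value of $(\Omega,Q_n,\cC)$.

The part of $T$ in the slice is $U(v)$. The part of $\Gamma$ in the slice is a function of $Y(v)$, which is independent of $W^T$. Everything outside the slice is independent of $A_n$ and the variables of the slice. Therefore
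\[
I(W^T;A_n\mid\Gamma)\le I\big(A_n;X_n^{U(v)}\mid Y(v)\big).
\]
By privacy, the distribution of $(\Omega,Q_n,\cC)$ does not depend on the other coordinates of $v$. Averaging over them, Lemma~\ref{grid} bounds the right side by $\binom{N-1}j(\kappa K)^{-j}H_n$. With \eqref{beta} and \eqref{dec2}, we obtain
\[
D/L\ge\beta\,\kappa^j\binom{N-1}j^{-1}K^j,
\]
which proves Theorem~\ref{t2}.

\subsection{Proof of Theorem~\ref{t3}}\label{p3}
Let $\cE$ be the space of linear forms in $\mathcal W$, and $\cE^u$ the space of forms in $W^u$. Regard each $Z_{n,x}$ as a subspace of $\cE$. Let $V_n\subseteq Z_{n,v_n}$ be the random subspace spanned by the linear part of $A_n$. Then $\E\sum_n\dim V_n\le D$. Correctness gives $\cE^v\subseteq\sum_nV_n$, so in particular the $Z_{n,x}$ span $\cE$. For $w\in\cS_{n,v_n}$ define
\[
V_n[w]=V_n\cap\Big(\cE^w+\sum_{m\ne n}Z_{m,w_m}\Big).
\]
If $a_n\in V_n$ and $\sum_na_n\in\cE^v$, then $a_n\in V_n[v]$ for every $n$. Hence
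\begin{equation}\label{span}
\cE^v\subseteq\sum_nV_n[v].
\end{equation}

1) \textbf{A random quotient:} Put $\epsilon=\frac\delta{2kN}$ and $t=\lfloor\epsilon K\rfloor$. For each $m\in[N]$, draw uniform values $b_m(0),\ldots,b_m(t)\in[K]$ and a uniform index $i_m\in\{0,\ldots,t\}$, all independently. Set
\[
v_m=b_m(i_m),\qquad B_m=\{b_m(s):s\ne i_m\}.
\]
Then $v$ is uniform and independent of $B=(B_1,\ldots,B_N)$.

Let $\Pi_0$ be the sum of the $\cE^u$ such that $u_m\in B_m$ for some $m$. It contains $Z_{m,y}$ for every $y\in B_m$, and its codimension is $\ell_0\ge(1-N\epsilon)K^NL$. Apply Lemma~\ref{closure} to the images of the $NK$ spaces $Z_{n,x}$ in $\cE/\Pi_0$. We obtain $\Pi\supseteq\Pi_0$, determined by $B$, modulo which these spaces are $k$-wise independent, and
\[
\dim(\cE/\Pi)\ge\ell_0-(k-1)(rK^NL-\ell_0)\ge(\delta-kN\epsilon)K^NL=\tfrac\delta2K^NL .
\]
Write $\dim_\Pi$ for the dimension of the image in $\cE/\Pi$. The $\cE^u$ span $\cE$ and $v$ is independent of $\Pi$, so \eqref{span} gives
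\begin{equation}\label{half}
\tfrac\delta2L\le\E\dim_\Pi\cE^v\le\sum_n\E\dim_\Pi V_n[v].
\end{equation}

2) \textbf{Bounding one answer:} Fix $n$, and write $i=(i_m)_{m\ne n}$. For $s=(s_m)_{m\ne n}\in\{0,\ldots,t\}^{N-1}$, let $w(s)$ have coordinate $v_n$ at $n$ and $b_m(s_m)$ at each $m\ne n$. Thus $w(i)=v$.

Suppose that $s$ agrees with $i$ in fewer than $k$ places. For each $m$ where they differ, $w(s)_m\in B_m$, so $Z_{m,w(s)_m}\subseteq\Pi_0$. There is at least one such $m$, because $k\le N-1$, so also $\cE^{w(s)}\subseteq\Pi_0$. Every vector of $V_n[w(s)]\subseteq Z_{n,v_n}$ is then congruent modulo $\Pi_0$ to a sum of vectors from at most $k-1$ other storage spaces. By $k$-wise independence, $V_n[w(s)]\subseteq\Pi$.

Fix an order on the indices $s$. Let $a_s$ be the dimension that $V_n[w(s)]$ adds to the sum of its predecessors, so that $\sum_sa_s\le\dim V_n$. The previous paragraph gives
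\[
\dim_\Pi V_n[v]\le\dim_\Pi\sum_sV_n[w(s)]\le\sum_{s:\ |J(s,i)|\ge k}a_s .
\]
By privacy, $i$ is uniform given $v_n$, $V_n$ and the lists $(b_m)_{m\ne n}$, and these determine all $a_s$. Each $s$ occurs in the last sum with probability at most $\binom{N-1}k(t+1)^{-k}$. Since $t+1\ge\epsilon K$,
\[
\E\dim_\Pi V_n[v]\le\binom{N-1}k(\epsilon K)^{-k}\,\E\dim V_n .
\]
Substituting this in \eqref{half} gives the lower bound of Theorem~\ref{t3}. The linear schemes of Theorem~\ref{t1} attain the same order $K^k$.

\end{document}
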